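# Multiplying stable fixed points with rank in Gaussian-mixture recurrent networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian-mixture low-rank recurrent networks have two hyper-parameters, the rank $R$ and the number of populations $P$. An autonomous network with one zero-mean population has at most two stable fixed points at any rank, which suggests that rank cannot create multistability unless populations are added too. Here we ask how many stable fixed points a fixed number of populations can support as the rank grows. We show that, once the network has either a constant input or a second population, it can have of order $R^P$ of them. This holds for a class of sigmoidal transfer functions that includes $\tanh$ and the error function. For the error function we prove a matching upper bound over all Gaussian mixtures. In that case the maximum for one zero-mean population with a constant input is exactly $R+1$, and diagonal connectivity statistics reduce the exponent in autonomous networks to $\lfloor P/2\rfloor$.

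## 1 Introduction

Stable fixed points are the classical model of memories and decisions in recurrent circuits (Hopfield, 1982). Their number measures how many discrete states a circuit can hold. In low-rank recurrent networks they are the fixed points of a reduced system of collective variables, whose coefficients are statistics of the connectivity (Mastrogiuseppe and Ostojic, 2018).

Beiran et al. (2021) introduced low-rank networks whose neurons fall into $P$ Gaussian populations. They showed that one zero-mean population without input has at most two stable fixed points, however large the rank $R$. They obtained more fixed points by adding populations, and described a Hopfield network storing $R$ patterns as a mixture of $2^R$ populations. These results leave open whether the number of populations limits multistability on its own.

In this work, we fix $P$ and determine how the largest possible number of stable fixed points grows with $R$. To our knowledge, no growth rate in the rank has been established for any fixed $P\ge2$, or for one population with an input.

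We first state three results: (i) with a constant input, or with at least two populations, a network can have of order $R^P$ stable fixed points; (ii) for the error function, no Gaussian mixture exceeds this order; (iii) autonomous networks with diagonal statistics reach only order $R^{\lfloor P/2\rfloor}$. We then construct the networks, first with one population and then with several. One of the constructions stores $R$ orthogonal patterns with two populations.

## 2 Model class and fixed-point capacity

We consider $N$ rate units with dynamics

$$\dot x_i=-x_i+\frac1N\sum_{j=1}^N (m_i\cdot n_j)\,\phi(x_j)+I_i. \tag{1}$$

The loadings $(m_i,n_i,I_i)\in\mathbb R^R\times\mathbb R^R\times\mathbb R$ are drawn independently from a mixture of $P$ Gaussians with weights $\alpha_p$.

We call $\phi$ a *sigmoid* if it is smooth and odd, it and each of its derivatives are bounded, $\phi'>0$, and $\phi''<0$ on $(0,\infty)$. Examples are $\tanh$ and

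$$\phi_{\rm erf}(x)=\operatorname{erf}(\sqrt\pi\,x/2).$$

Activity converges to the subspace $x_i=m_i\cdot\kappa+I_i$. For $N\to\infty$, Stein's lemma gives the dynamics of the collective variables $\kappa\in\mathbb R^R$ (Beiran et al., 2021):

$$\begin{aligned}\dot\kappa=F(\kappa)&=-\kappa+E\big[n\,\phi(m\cdot\kappa+I)\big]\\&=-\kappa+\sum_{p=1}^P\Big[b_p\langle\phi(\mu_p,\Delta_p)\rangle+g_p\,(A_p\kappa+c_p)\Big].\end{aligned} \tag{2}$$

Here $\mu_p(\kappa)$ and $\Delta_p(\kappa)$ are the mean and variance of $m\cdot\kappa+I$ in population $p$. Brackets denote the average over a Gaussian with this mean and variance, and $g_p=\langle\phi'(\mu_p,\Delta_p)\rangle$ is the gain of the population. The coefficients are $b_p=\alpha_pE_p[n]$, $A_p=\alpha_p\operatorname{Cov}_p(n,m)$ and $c_p=\alpha_p\operatorname{Cov}_p(n,I)$.

When all loadings have zero mean in every population, Eq. (2) becomes

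$$\dot\kappa=-\kappa+\sum_{p=1}^Pg_p\,(A_p\kappa+c_p),\qquad g_p=G(\Delta_p(\kappa)), \tag{3}$$

where $G(\Delta)=\langle\phi'(0,\Delta)\rangle$. For any sigmoid, $G$ is smooth and positive, and $G'<0$ on $(0,\infty)$. We write $g_*=G(1)$.

In Eq. (3) we may choose $A_p$ and $c_p$ freely, and take for $\Delta_p$ any non-negative polynomial of degree at most two. Every finite set of stable fixed points of such a system persists in an actual Gaussian-mixture network (Appendix A). Networks without input correspond to $c_p=0$ and quadratic forms $\Delta_p$.

A fixed point is *stable* if all eigenvalues of its Jacobian have negative real part. The *capacity* of a class of networks is the supremum of the number of stable fixed points of Eq. (2) over the class. We distinguish

$$S_0(R,P)\le S_I(R,P)\le S(R,P).$$

These are the capacities of zero-mean networks without input, zero-mean networks with a constant input, and all networks of the form (2).

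## 3 Capacity of Gaussian-mixture low-rank networks

In this section, we state the three results. The constructions follow in Sections 4 and 5, and the upper bounds are derived in Appendices B–D.

### 3.1 Lower bounds

**Theorem 1.** *Let $\phi$ be any sigmoid and let $r=\lfloor R/P\rfloor$. Then*

$$S_I(R,P)\ge (r+1)^P. \tag{4}$$

*If $P\ge2$ and $R\ge3P$, then also*

$$S_0(R,P)\ge (r-1)\,r\,(r+1)^{P-2}. \tag{5}$$

These fixed points are also present and stable in the finite network (1), with probability tending to one as $N\to\infty$ (Appendix A).

### 3.2 Upper bounds

**Theorem 2.** *Let $\phi=\phi_{\rm erf}$. For all $R,P\ge1$,*

$$S_I(R,P)\le 2^{P-1}\binom{R+P}{P},\qquad S(R,P)\le C_P\,R^P, \tag{6}$$

*where $C_P$ depends only on $P$.*

For the error function, the two theorems give $S_I(R,1)=R+1$. They place $S_0(R,2)$ between $(1/4-o(1))R^2$ and $(R+1)(R+2)$. They also give a bound that is uniform in both hyper-parameters: for $P\ge2$ and $R\ge3P$,

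$$\Big(\frac{R}{2P}\Big)^P\le S_0(R,P)\le S_I(R,P)\le\Big(\frac{8R}{P}\Big)^P.$$

In this range, the best zero-mean networks hold $P\log_2(R/P)+O(P)$ bits in their choice of stable state.

### 3.3 Diagonal networks

We call a zero-mean network without input *diagonal* if all matrices $A_p$ and all forms $\Delta_p$ are diagonal. Its collective variables interact only through the gains.

**Theorem 3.** *For $\phi=\phi_{\rm erf}$ and fixed $P$, the capacity of diagonal networks is $\Theta(R^{\lfloor P/2\rfloor})$. The lower bound holds for every sigmoid.*

The capacities for the error function, at fixed $P$, are therefore as follows.

| Class of networks | $P=1$ | $P\ge2$ |
|---|---|---|
| Diagonal | $2$ | $\Theta(R^{\lfloor P/2\rfloor})$ |
| Zero mean, no input | $2$ | $\Theta(R^P)$ |
| Zero mean, constant input | $R+1$ | $\Theta(R^P)$ |
| Arbitrary means, constant input | $\Theta(R)$ | $\Theta(R^P)$ |

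The two entries equal to $2$ are due to Beiran et al. (2021).

## 4 Fixed points in networks with a single population

**No input.** We first recall why $S_0(R,1)\le2$. A non-zero fixed point with gain $g$ satisfies $A\kappa=\kappa/g$. Its Jacobian preserves the line $\mathbb R\kappa$ and acts as $-\mathrm{Id}+gA$ on the quotient. Stability thus requires $1/g$ to be a simple eigenvalue of $A$ that exceeds the real part of every other eigenvalue. This determines the line and the gain. Monotonicity of $G$ then leaves one stable pair $\pm\kappa$ and makes the origin unstable.

**Constant input.** With an input, $1/g$ no longer has to be an eigenvalue of $A$. We use this freedom to build modes that saturate one after another as the gain falls.

Let $Q$ be the inverse of the increasing function $q\mapsto 1/G(1+q)-1/g_*$. Then $Q(0)=0$ and $q_1:=Q'(0)>0$. Choose $\varepsilon>0$ so that

$$0.9\,q_1\le Q'\le1.1\,q_1\quad\text{on }[0,\varepsilon]. \tag{7}$$

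For $k=1,\dots,R$, put $\delta_k=\varepsilon\,1000^{-k}$ and $\beta_k=\sqrt{10q_1\delta_k}$. We take

$$A=\operatorname{diag}(1/g_*-\delta_k),\qquad c=(-\delta_k\beta_k)_k,\qquad \Delta(\kappa)=1+|\kappa+\beta|^2. \tag{8}$$

In terms of $z=\kappa+\beta$ and $\nu=1/g-1/g_*$, Eq. (3) reads

$$\dot z_k=g\,\big[\nu(\beta_k-z_k)-\delta_kz_k\big],\qquad Q(\nu)=|z|^2.$$

**Fixed points.** The fixed points are $z_k=\beta_k\nu/(\nu+\delta_k)$, where $\nu\ge0$ solves

$$Q(\nu)=f(\nu):=\sum_{k=1}^R\frac{\beta_k^2\nu^2}{(\nu+\delta_k)^2}. \tag{9}$$

The function $f$ is a staircase with one step at each scale $\delta_k$. With $t_k=\nu/\delta_k$,

$$\frac{f(\nu)}{q_1\nu}=10\sum_k\frac{t_k}{(1+t_k)^2},\qquad \frac{f'(\nu)}{q_1}=20\sum_k\frac{t_k}{(1+t_k)^3}.$$

Fix $k$ and let $5\le t_k\le20$. In either sum, the term of index $l$ is at most $\min(t_l,1/t_l)$. The terms with $l\ne k$ therefore total at most $(20+1/5)/999<0.021$. It follows that:

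- at $t_k=5$, we have $f/(q_1\nu)\ge50/36>1.1$;
- at $t_k=20$, we have $f/(q_1\nu)\le200/441+0.21<0.9$;
- on the whole interval, $f'/q_1\le100/216+0.42<0.9$.

By Eq. (7), each of the $R$ disjoint intervals $(5\delta_k,20\delta_k)$ contains a solution of Eq. (9) at which $f'<Q'$. A further solution is $\nu=0$, where $f'=0<Q'$.

**Stability.** At a fixed point, the Jacobian divided by $g$ is

$$-\operatorname{diag}(\nu+\delta_k)+\frac{2}{Q'(\nu)}(\beta-z)z^T .$$

An eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge0$ would satisfy

$$1=\frac{2}{Q'(\nu)}\sum_k\frac{z_k(\beta_k-z_k)}{\lambda+\nu+\delta_k}.$$

Since $0\le z_k\le\beta_k$, the modulus of the right-hand side is at most its value at $\lambda=0$. That value is $f'(\nu)/Q'(\nu)<1$, a contradiction. All $R+1$ fixed points are thus stable.

**Uncorrelated input.** In Eq. (8) the input is correlated with $m$, whereas Beiran et al. assume $\operatorname{Cov}(m,I)=0$. Imposing their assumption costs at most one unit of rank. Add a variable with

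$$\dot\kappa_0=-\kappa_0+g\Lambda(1-\kappa_0),$$

and use $\Delta=1+|\kappa+\beta\kappa_0|^2$, which has no linear term. After dividing the new equation by $\Lambda$, the implicit function theorem continues each fixed point to large $\Lambda$, with $\kappa_0=1+O(1/\Lambda)$. The Jacobian has one diagonal entry $-g\Lambda+O(1)$, and its other entries stay bounded. As $\Lambda\to\infty$, one eigenvalue tends to $-\infty$ and the others converge to those of the original network.

**Summary.** One population with a constant input supports $R+1$ stable fixed points. With $P$ populations, we place an independent copy of Eq. (8) in each of $P$ blocks of $r$ collective variables. This proves Eq. (4).

## 5 Fixed points in networks with multiple populations

We now remove the input and combine two mechanisms. Competition through two gains selects one of many modes. A feed-forward chain then splits each selected state into many stable states. Throughout, we write $u=g_2-g_1$ and

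$$\ell_\theta(u)=g_*+\theta^2-2\theta u=g_*-u^2+(u-\theta)^2 .$$

**Competition between modes.** Given distinct numbers $\theta_1,\dots,\theta_K$, consider collective variables with dynamics

$$\dot y_j=-y_j+\frac{g_1+2\theta_ju}{g_*+\theta_j^2}\,y_j=\frac{g_1-\ell_{\theta_j}(u)}{g_*+\theta_j^2}\,y_j . \tag{10}$$

This has the form of Eq. (3). At a fixed point where only $y_j$ is non-zero, $g_1=\ell_{\theta_j}(u)$. The row of the Jacobian belonging to any other mode $y_k$ contains only the diagonal entry

$$\frac{(u-\theta_j)^2-(u-\theta_k)^2}{g_*+\theta_k^2}. \tag{11}$$

The active mode therefore suppresses the others whenever $u$ is closer to $\theta_j$ than to any other $\theta_k$.

**Relation to Hopfield networks.** Take $K=R$ and $\theta_j=j\bar\theta/R$, where $\bar\theta\in(0,1/2)$ is a small constant depending only on $\phi$. Set $\Delta_p=\sum_js_{pj}y_j^2$, where the variances $s_{pj}>0$ are defined by

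$$G(s_{1j})=g_*-\theta_j^2,\qquad G(s_{2j})=g_*-\theta_j^2+\theta_j.$$

At the unit vectors $y=\pm e_j$ we have $u=\theta_j$ and $g_1=\ell_{\theta_j}(u)$, so these are fixed points. The eigenvalues in Eq. (11) are negative. So is the remaining eigenvalue,

$$\frac{2(1-2\theta_j)s_{1j}G'(s_{1j})+4\theta_js_{2j}G'(s_{2j})}{g_*+\theta_j^2}.$$

The corresponding activity vectors are, up to sign, the $R$ mutually orthogonal left connectivity patterns. Two populations thus give the $2R$ retrieval states of a Hopfield network, with graded patterns in place of binary ones. All decay rates are at least a constant times $R^{-2}$.

This network is diagonal. Taking $\lfloor P/2\rfloor$ independent copies of equal rank proves the lower bound in Theorem 3.

**Feed-forward chains.** We keep Eq. (10), add variables $w_0,\dots,w_L$ with $L\ge2$, and choose new variances:

$$\dot w_k=-w_k+u\,w_{k+1}+g_1\sum_{j=1}^KB_{jk}\,y_j,\qquad \Delta_1=|y|^2,\quad\Delta_2=w_0^2, \tag{12}$$

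where $w_{L+1}=0$. At a fixed point where only mode $j$ is active, the chain evaluates a polynomial by Horner's rule:

$$w_0=g_1y_jB_j(u),\qquad B_j(u)=\sum_{k=0}^LB_{jk}u^k.$$

All modes share the chain, but each supplies its own coefficients. The dimensions of the two mechanisms therefore add, while their numbers of states multiply.

Let $\gamma(s)=G(s^2)$ for $s>0$, and let $\xi$ be its inverse, so that $\xi(g_*)=1$. For positive $y_j$ and $w_0$, self-consistency requires $y_j=\xi(g_1)$ and $w_0=\xi(g_1+u)$. We thus obtain a fixed point from every small solution $u$ of

$$B_j(u)=H_{\theta_j}(u),\qquad H_\theta(u):=\frac{\xi(\ell_\theta(u)+u)}{\ell_\theta(u)\,\xi(\ell_\theta(u))}. \tag{13}$$

This is a polynomial interpolation problem. In Appendix E we choose $\theta_j$ and $B_j$ so that each mode yields $\lceil L/2\rceil$ stable fixed points, with $y$ as close to $e_j$ as desired.

**More than two populations.** Take $K=r$ and $L=r-1$, which uses $2r$ collective variables. The sum $\bar y=\sum_jy_j$ is close to one at all the fixed points just constructed, so it can replace the external input of Section 4. For each $p\ge3$, add a block $\zeta_p\in\mathbb R^r$ with

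$$\dot\zeta_p=-\zeta_p+g_p(A\zeta_p+c\,\bar y),\qquad\Delta_p=|y|^2+|\zeta_p+\beta\bar y|^2,$$

where $A$, $c$ and $\beta$ are given by Eq. (8) in dimension $r$.

At $y=e_j$ each block has $r+1$ stable fixed points, and these persist for $y$ near $e_j$. We fix the blocks first and then choose the chain so that $y$ is near enough. The blocks act neither on $(y,w)$ nor on each other. The Jacobian is therefore block triangular, and every combination of stable states is stable.

The vector field is odd, so the mirror images of these fixed points are stable too. In rank $Pr\le R$ we obtain

$$2r\Big\lceil\frac{r-1}2\Big\rceil(r+1)^{P-2}$$

stable fixed points, which proves Eq. (5).

All variances are diagonal in the coordinates $(y,w,\zeta_p+\beta\bar y)$. The components of $m$ can thus be taken uncorrelated within each population, as in the mean-field equations of Beiran et al.

## 6 Discussion

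We have found that rank and populations both contribute to multistability. The capacity is polynomial in the rank, and the number of populations sets the degree. The rank-independent limit of two fixed points disappears when either a constant input or a second population is added. This refines the division of roles between rank and populations proposed by Beiran et al. (2021) and developed for trained networks by Dubreuil et al. (2022).

Earlier analyses of fixed points in low-rank networks concern other regimes. Mastrogiuseppe and Ostojic (2018) and Schuessler et al. (2020) studied structure of small rank added to a random matrix. Pals et al. (2024) showed that, at fixed rank, all fixed points of a piecewise-linear network of $N$ units can be found from $O(N^R)$ linear systems. That bound grows with $N$, whereas Theorem 2 applies to infinitely many neurons.

Several of the ideas have precedents outside neuroscience. Diagonal networks are competition models in which gains act as limiting factors. The bound of $P$ active modes in Appendix D is the exclusion principle of Levin (1970), and related counts of stable communities appear in Hong and Pego (2021). Keiding (1997) used face counts of polytopes to bound the number of equilibria of games. Shared enzymes produce unlimited multistability in phosphorylation systems (Thomson and Gunawardena, 2009), where stability was proved by working near a degenerate steady state (Feliu et al., 2020), as we do in Appendix E. Barvinok (1997) showed that a fixed number of quadratic forms gives topological complexity polynomial in the dimension. Appendix C adapts the method of Khovanskii (1991).

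Our results have three limitations. First, the upper bounds are proved only for the error function. For $\tanh$ the lower bounds hold, but we do not know whether they are of the right order. Second, we have not determined the capacity for $P\gg R$, or for one population with non-zero mean and no input. Third, capacity does not measure robustness. The networks attaining order $R^P$ are finely tuned and may require very large $N$, and we have polynomial bounds on decay rates only for the diagonal construction. Whether order $R^P$ can be reached with polynomially large basins remains open.

## Appendix A. From collective dynamics to networks

We use repeatedly that a finite set of stable fixed points persists under perturbations that are small in $C^1$ near those points.

Take a system of the form (3), of dimension at most $R$, with non-negative quadratic $\Delta_p$. Add variables obeying $\dot\kappa_k=-\kappa_k$ until the dimension is $R$. Then add $\eta(|\kappa|^2+1)$ to each $\Delta_p$, with $\eta>0$ small. Now $\Delta_p$ is the quadratic form of a positive definite matrix $\Sigma_p$, evaluated at $(\kappa,1)$.

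Set $\alpha_p=1/P$. In population $p$, draw $(m,I)\sim\mathcal N(0,\Sigma_p)$ and put

$$n=P\,[\,A_p\;\;c_p\,]\,\Sigma_p^{-1}\binom mI+\omega,$$

where $\omega$ is an independent standard Gaussian vector. Then $\alpha_p\operatorname{Cov}_p(n,m)=A_p$ and $\alpha_p\operatorname{Cov}_p(n,I)=c_p$, as required. Without input, add $\eta|\kappa|^2$ instead and omit $I$. This construction keeps diagonal systems diagonal.

For finite $N$, the collective vector field is

$$F_N(\kappa)=-\kappa+\frac1N\sum_in_i\,\phi(m_i\cdot\kappa+I_i).$$

Since $\phi$ and $\phi'$ are bounded, the uniform law of large numbers gives $F_N\to F$ in $C^1$ on compact sets, almost surely. The stable fixed points therefore persist for large $N$. The remaining $N-R$ eigenvalues of the Jacobian of Eq. (1) equal $-1$.

## Appendix B. Upper bound for zero-mean populations

We use the bihomogeneous Bézout theorem (Morgan and Sommese, 1987). Consider $a+b$ polynomial equations on $\mathbb C^a\times\mathbb C^b$, where equation $i$ has degree at most $d_i$ in the first group of variables and at most $d_i'$ in the second. The number of isolated solutions is at most the coefficient of $X^aY^b$ in $\prod_i(d_iX+d_i'Y)$. We call a solution *non-degenerate* if the Jacobian of the system is invertible there. Such a solution is isolated.

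Take any finite set of stable fixed points of Eq. (3). By Sard's theorem, there is a small $v\in\mathbb R^R$ such that they persist as zeros of $F+v$ and all zeros of $F+v$ are non-degenerate.

For $\phi_{\rm erf}$ we have $G(\Delta)=(1+\pi\Delta/2)^{-1/2}$. Each zero thus gives a solution $(\kappa,g)$ of

$$-\kappa+v+\sum_pg_p(A_p\kappa+c_p)=0,\qquad g_p^2\Big(1+\frac\pi2\Delta_p(\kappa)\Big)=1\quad(p=1,\dots,P).$$

The derivative of the last $P$ equations with respect to $g$ is invertible, and its Schur complement is $DF$. The solution is therefore non-degenerate. There are $R$ equations of bidegree $(1,1)$ and $P$ of bidegree $(2,2)$, so $F+v$ has at most $2^P\binom{R+P}P$ zeros.

By the first line of Eq. (2), $F(\kappa)+\kappa$ is bounded. Hence $-(F+v)$ has Brouwer degree one on a large ball. If $N_\pm$ counts the zeros at which $\det(-DF)$ has sign $\pm$, then $N_+-N_-=1$, and

$$2N_+-1\le2^P\binom{R+P}P .$$

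Stable zeros are counted by $N_+$. Since the right-hand side is even, the first bound in Eq. (6) follows.

## Appendix C. Upper bound for arbitrary means

With non-zero means the fixed-point equations are transcendental. We eliminate $\kappa$ so that only the $P$ gains appear with high degree. To exploit this, we run Khovanskii's induction while tracking the degrees in two groups of variables separately.

**A counting lemma.** Smooth functions $f_1,\dots,f_l$ on $\mathbb R^k$ form a *chain of degree $\delta$* if every first partial derivative of $f_i(t)$ is a polynomial of degree at most $\delta$ in $(t,f_1,\dots,f_i)$.

**Lemma.** *Given such a chain, let $\Phi:\mathbb R^P\times\mathbb R^k\to\mathbb R^{P+k}$ have components that are polynomials in $(g,t,f_1(t),\dots,f_l(t))$. Suppose they have degree at most $d$ in $g$, where $d\ge1$, and at most $\delta$ in the other arguments. Then $\Phi$ has at most $Cd^P$ non-degenerate zeros, where $C$ depends only on $P,k,l,\delta$.*

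*Proof.* We use induction on $l$, for all $k$ and $\delta$ together. For $l=0$, the Bézout theorem gives the bound $\binom{P+k}{P}\delta^kd^P$.

Let $l\ge1$, and let $Z$ be a finite set of non-degenerate zeros. Define $\tilde\Phi(g,t,s)$ by replacing $f_l(t)$ with a new variable $s$. After subtracting a small constant vector and moving $Z$ accordingly, we may assume that $0$ is a regular value of both $\Phi$ and $\tilde\Phi$. The set $\Gamma=\{\tilde\Phi=0\}$ is then a smooth curve and a closed subset of $\mathbb R^{P+k+1}$. The signed maximal minors of $D\tilde\Phi$ form a nowhere vanishing tangent field $X$ on it.

Zeros of $\Phi$ correspond to zeros of $\psi=s-f_l(t)$ on $\Gamma$, and we regard $Z$ as a subset of $\Gamma$. At these points $d\psi(X)=\pm\det D\Phi\ne0$. Express $d\psi(X)$ through the chain, replace $f_l$ by $s$, and call the result $W$. It is a polynomial in $(g,t,s,f_1,\dots,f_{l-1})$. It agrees with $d\psi(X)$ at the zeros of $\psi$, so it has opposite signs at consecutive zeros along $\Gamma$.

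From each component of $\Gamma$ meeting $Z$, keep the whole component if it is a circle. Otherwise keep the arc between its extreme points of $Z$. These compact pieces contain finitely many zeros of $\psi$. For a small regular value $\eta$ of $W|_\Gamma$, the equation $W=\eta$ has a solution between any two consecutive ones. Therefore

$$|Z|\le\#\{\tilde\Phi=0,\ W=\eta\}+\#\{\text{non-compact components meeting }Z\}.$$

A non-compact component is unbounded. If it meets $Z$, it meets every sphere $|(g,t,s)|^2=\rho$ enclosing $Z$. We choose such a $\rho$ that is a regular value of the squared norm on $\Gamma$.

Both terms are now bounded by counts of non-degenerate zeros of systems on $\mathbb R^P\times\mathbb R^{k+1}$, with a chain of length $l-1$. These systems have degree at most $2(P+k)d$ in $g$. Their other degrees are bounded in terms of $P,k,\delta$. The induction hypothesis completes the proof. ∎

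**Elimination of the collective variables.** For $\phi=\phi_{\rm erf}$, define $s_p>0$ and $h_p$ by the first two equations below. Gaussian integration gives $\langle\phi(\mu_p,\Delta_p)\rangle=\phi(h_p)$, together with the third:

$$s_p^2\Big(1+\frac\pi2\Delta_p(\kappa)\Big)=1,\qquad h_p=s_p\,\mu_p(\kappa),\qquad g_p=s_p\,\phi'(h_p). \tag{14}$$

Take a finite set of stable fixed points. They persist as stable zeros of $F(\kappa)-\eta\kappa+v$ for small $\eta$ and $v$, and then satisfy

$$M(g)\kappa=v+\sum_p\big(b_p\phi(h_p)+g_pc_p\big),\qquad M(g)=(1+\eta)\,\mathrm{Id}-\sum_pg_pA_p. \tag{15}$$

Choose $\eta$ so that the analytic function $\kappa\mapsto\det M(g(\kappa))$ is non-zero at the origin. Its zero set has measure zero, and so does the image of that set under $\kappa\mapsto\eta\kappa-F(\kappa)$. Choosing $v$ outside this image makes $M(g)$ invertible at every fixed point.

Equations (14) determine $s$, $h$ and $g$ successively, each with invertible derivative. Every stable fixed point is therefore a non-degenerate solution of Eqs. (14)–(15). We now solve Eq. (15) for $\kappa$ by Cramer's rule, substitute into Eq. (14), and clear denominators. Since $M(g)$ is invertible, distinct fixed points give distinct non-degenerate solutions of the resulting $3P$ equations in $(g,s,h)$.

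These equations have degree at most $2R$ in $g$, and at most $4$ in $(s,h,\phi'(h),\phi(h))$. The functions $\phi'(h_p)=e^{-\pi h_p^2/4}$ and $\phi(h_p)$ form a chain of length $2P$ and degree two. The lemma, with $k=l=2P$ and $\delta=4$, gives $S(R,P)\le C_PR^P$.

## Appendix D. Upper bound for diagonal networks

A diagonal network has the form $\dot\kappa_j=\kappa_j(a_j\cdot g-1)$, with $a_j\in\mathbb R^P$. Consider a stable fixed point with support $\mathcal S=\{j:\kappa_j\ne0\}$.

For $j\in\mathcal S$ we have $a_j\cdot g=1$. For $j\notin\mathcal S$, row $j$ of the Jacobian contains only the diagonal entry $a_j\cdot g-1$, which must be negative. Since $0<g_p\le1$, the gain vector lies in the polytope

$$\Pi=\{g\in[0,2]^P:\ a_j\cdot g\le1\text{ for all }j\}.$$

The face of $\Pi$ containing $g$ in its relative interior determines $\mathcal S$.

By the upper bound theorem (McMullen, 1970), a polytope of fixed dimension $P$ with $n$ facets has $O(n^{\lfloor P/2\rfloor})$ faces. Here $n\le R+2P$, so only $O(R^{\lfloor P/2\rfloor})$ supports occur.

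The block of the Jacobian indexed by $\mathcal S$ has entries $\kappa_j\,a_j\cdot\partial g/\partial\kappa_l$, so its rank is at most $P$. Stability makes this block invertible, and hence $|\mathcal S|\le P$. The fixed point is also stable in the system restricted to the coordinates in $\mathcal S$. By Appendix B, each support thus carries at most $2^{P-1}\binom{2P}P$ stable fixed points. This completes the proof of Theorem 3.

## Appendix E. Stability of fixed points in the feed-forward chain

We consider Eqs. (10) and (12), with $K$ and $L\ge2$ fixed and a new small parameter $\varepsilon\to0$.

**Choice of coefficients.** The function $H_\theta(u)$ is smooth near $(\theta,u)=(0,0)$. Put

$$\theta_j=j\varepsilon,\qquad u_{ji}=\theta_j+\frac{i\varepsilon}{3L}\quad(i=1,\dots,L),\qquad \omega_j(u)=\prod_{i=1}^L(u-u_{ji}).$$

Let $B_j$ be the Lagrange interpolant of $H_{\theta_j}$ at these $L$ nodes, plus $\chi\,\omega_j$, where $\chi=1+H_0^{(L)}(0)/L!$. Every node then solves Eq. (13). In terms of divided differences,

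$$E_j(u):=B_j(u)-H_{\theta_j}(u)=\big(\chi-H_{\theta_j}[u_{j1},\dots,u_{jL},u]\big)\,\omega_j(u).$$

At the nodes, the first factor tends to one as $\varepsilon\to0$. For small $\varepsilon$, the sign of $E_j'(u_{ji})$ is therefore $(-1)^{L-i}$, which is positive at $\lceil L/2\rceil$ nodes. We show that these nodes give stable fixed points.

Since $|u_{ji}-\theta_j|\le\varepsilon/3$, all eigenvalues in Eq. (11) are negative. It remains to study the Jacobian $\mathcal J$ in the variables $Y=(y_j,w_0,\dots,w_L)$.

**All eigenvalues but one.** As $\varepsilon\to0$, the polynomial $B_j$ converges to the Taylor polynomial of $H_0$ of degree $L-1$, plus $\chi u^L$. Since $L\ge2$, the fixed points converge to a point with

$$u=0,\qquad y_j=w_0=1,\qquad w_1=g_*H_0'(0)=1/\gamma'(1).$$

In this limit $\theta_j=0$, so the equation for $y_j$ does not involve $w$. The couplings $u$ from $w_{k+1}$ to $w_k$ vanish too. The limit of $\mathcal J$ is thus lower triangular, with diagonal entries

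$$\gamma'(1)/g_*<0,\qquad -1+\gamma'(1)w_1=0,\qquad -1,\ \dots,\ -1 .$$

For small $\varepsilon$, the matrix $\mathcal J$ therefore has one simple real eigenvalue near zero, and all its other eigenvalues have negative real part. The fixed point is stable exactly when $\det(-\mathcal J)>0$.

**The last eigenvalue.** Let $\Psi(Y,u)$ be the right-hand side of the equations for $Y$, with $g_1=\gamma(y_j)$ and with $u$ treated as a free parameter. The true vector field is $\Psi(Y,U(Y))$, where $U(Y)=\gamma(w_0)-\gamma(y_j)$.

Where $\Psi=0$ and $y_j>0$, the matrix $\partial_Y\Psi$ is block triangular. Its eigenvalues are $y_j\gamma'(y_j)/(g_*+\theta_j^2)<0$ and $-1$, so $\det(-\partial_Y\Psi)>0$. Let $Y(u)$ be the solution of $\Psi(Y,u)=0$ with $y_j>0$, and put $T(u)=U(Y(u))$. The matrix determinant lemma gives

$$\det(-\mathcal J)=\det(-\partial_Y\Psi)\,\big(1-T'(u)\big).$$

Writing $\ell=\ell_{\theta_j}(u)$, we have the two identities

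$$T(u)=\gamma\big(\ell\,\xi(\ell)\,B_j(u)\big)-\ell,\qquad u=\gamma\big(\ell\,\xi(\ell)\,H_{\theta_j}(u)\big)-\ell .$$

Subtracting them and differentiating at a node, where $B_j=H_{\theta_j}$, yields

$$1-T'(u)=-\gamma'(w_0)\,g_1\,y_j\,E_j'(u).$$

Since $\gamma'<0$, the fixed point is stable exactly when $E_j'(u)>0$. Each of the $K$ modes therefore gives $\lceil L/2\rceil$ stable fixed points, and at each of them $y\to e_j$ as $\varepsilon\to0$.
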